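\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\COV}{\mathrm{COV}}
\newcommand{\lan}{\bar\ell_n}
\newcommand{\lanm}{\bar\ell_n^m}
\newcommand{\tht}{\theta_\star}
\newcommand{\thnm}{\hat\theta_n^m}
\newcommand{\topr}{\to_{\mathrm{p}}}
\newcommand{\tod}{\to_{\mathrm{d}}}
\newcommand{\op}{o_{\mathrm{p}}}
\newcommand{\Op}{O_{\mathrm{p}}}

\title{A short proof of asymptotic normality of Markov chain Monte Carlo maximum likelihood estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

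\begin{document}
\maketitle

\begin{abstract}
An intractable likelihood can be replaced by a Markov chain Monte Carlo approximation. Miasojedow, Niemiro and Rejchel showed that its maximizer is asymptotically normal when the number of observations and the length of the chain both grow. We give a simpler proof. One pointwise inequality linearizes the Monte Carlo part of the likelihood equation, and the only theorem on Markov chains that we need is the ordinary central limit theorem. The proof covers intractable norming constants as well as missing data.
\end{abstract}

\section{Introduction}\label{sec:intro}

The likelihood of a statistical model often contains an integral that cannot be evaluated. This integral may be a norming constant, as in Markov random fields, or the marginal density of incomplete data. Well-known remedies include pseudolikelihood \cite{Besag1974}, the EM algorithm \cite{DLR1977}, and approximation of the integral by simulation \cite{Geyer1994,GT1992}. We are concerned with the last one, in the version where the simulated points form a Markov chain. It is called Markov chain Monte Carlo maximum likelihood (MCMCML).

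In \cite{Geyer1994,GT1992} the data are held fixed and the Monte Carlo sample size $m$ grows. Later papers let the number $n$ of observations grow too. For independent simulations, Sung and Geyer \cite{SG2007} obtain asymptotic normality in missing data models by weak convergence of empirical processes. Norming constants with covariates are treated in \cite{MNPR2016}, and related econometric results are in \cite{AGHL2015,Lee1992}. Riou-Durand and Chopin \cite{RDC2018} allow a Markov chain, in a correctly specified model without covariates and with $m/n$ convergent. The theorem for Markov chains, covariates and arbitrary rates is due to Miasojedow, Niemiro and Rejchel \cite[Theorem 3.2]{MNR2018}. Their proof is the simplest earlier one known to us. It requires convergence of the Hessian of the approximate log-likelihood, a covariance inequality derived from the spectral gap, estimates of two remainders in the score, and three cases according to the limit of $n/(n+m)$.

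Our aim is to prove this theorem with fewer tools. We evaluate the Monte Carlo part of the score directly at the estimator and apply the elementary inequality \eqref{key}. This makes both the Hessian of that part and a separate estimate of the nonlinear remainder unnecessary. We also need no covariance inequality. The central limit theorem (CLT), which \cite{MNR2018} uses in any case, supplies the one moment bound required, by the uniform boundedness principle. All rates of growth of $n$ and $m$ are handled together.

Section \ref{sec:models} recalls the two models. Section \ref{sec:main} contains the theorem, comments on its assumptions and a comparison with the earlier argument. The proof occupies Section \ref{sec:proofs}.

\section{Description of the models}\label{sec:models}

The setting and notation are those of \cite{MNR2018}.

\subsection{Models with intractable constants}

A response $y\in\mY\subset\Rl^d$ is related to a covariate $x\in\mX\subset\Rl^l$ through the density
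\[
p(y|x,\theta)=\frac{f(y|x,\theta)}{C(x,\theta)},\qquad
C(x,\theta)=\int f(y|x,\theta)\,dy,\qquad \theta\in\Rl^p,
\]
where $f$ can be computed and $C$ cannot. The observations $(Y_i,X_i)$, $i=1,\ldots,n$, are i.i.d.\ with a density $g$, which need not belong to the model. Independently of them we run a Markov chain $Y^1,Y^2,\ldots$ with stationary density $h$. As always in importance sampling, $h(y)>0$ whenever $f(y|x,\theta)>0$. The MCMCML estimator $\thnm$ maximizes
\begin{equation}\label{approx}
\lanm(\theta)=\frac1n\sum_{i=1}^n\left[\log f(Y_i|X_i,\theta)
-\log\frac1m\sum_{k=1}^m\frac{f(Y^k|X_i,\theta)}{h(Y^k)}\right].
\end{equation}

\subsection{Models with missing data}

Here the complete data have density $f(x,y|\theta)$, but only an i.i.d.\ sample $X_1,\ldots,X_n$ from $g$ is observed. The intractable quantity is $f(x|\theta)=\int f(x,y|\theta)\,dy$. With a chain as above, the estimator maximizes
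\begin{equation}\label{approxmiss}
\frac1n\sum_{i=1}^n\log\frac1m\sum_{k=1}^m\frac{f(X_i,Y^k|\theta)}{h(Y^k)} .
\end{equation}

\section{Main result}\label{sec:main}

We formulate the theorem for \eqref{approx} and return to \eqref{approxmiss} afterwards. Put
\[
Z_m(x,\theta)=\frac1m\sum_{k=1}^m\frac{p(Y^k|x,\theta)}{h(Y^k)} .
\]
Then $\lanm=\lan-r_n^m$, where
\[
\lan(\theta)=\frac1n\sum_{i=1}^n\log p(Y_i|X_i,\theta),\qquad
r_n^m(\theta)=\frac1n\sum_{i=1}^n\log Z_m(X_i,\theta).
\]
The target $\tht$ maximizes $\Ex_{(Y,X)\sim g}\log p(Y|X,\theta)$. Derivatives $\nabla$, $\nabla^2$ are taken in $\theta$, and $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. The subscript $h$ in $\Ex_h$, $\VAR_h$, $\COV_h$ refers to the stationary chain. Finally, let
\begin{gather*}
\Psi(y|x)=\frac{\nabla p(y|x,\tht)}{h(y)},\qquad
\bar\Psi(y)=\Ex_{X\sim g}\Psi(y|X),\\
V=\VAR_{(Y,X)\sim g}\nabla\log p(Y|X,\tht),\qquad
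D(\theta)=\Ex_{(Y,X)\sim g}\nabla^2\log p(Y|X,\theta),\\
W=\VAR_h\bar\Psi(Y^1)+2\sum_{k=2}^\infty\COV_h\big(\bar\Psi(Y^1),\bar\Psi(Y^k)\big),\\
D=D(\tht),\qquad \Sigma=\frac Vn+\frac Wm,\qquad \tau=\sqrt{\frac1n+\frac1m}.
\end{gather*}

\begin{thm}\label{main}
Let the following hold for some ball $U=\{\theta:|\theta-\tht|\le\delta\}$, $\delta>0$:
\begin{enumerate}
\item the chain $(Y^k)_{k\ge1}$ is homogeneous, reversible and geometrically ergodic, and $Y^1$ has a density $q$ with $\|q/h\|_\infty<\infty$;
\item for all $y$ and $x$ the function $p(y|x,\cdot)$ is twice continuously differentiable, and $\int p(y|x,\theta)\,dy$ can be differentiated twice under the integral sign;
\item $\thnm\topr\tht$;
\item $\Ex_{(Y,X)\sim g}\nabla\log p(Y|X,\tht)=0$, the matrices $V$ and $D$ exist, and $D$ is negative definite;
\item $\Ex_{Y\sim h,X\sim g}|\Psi(Y|X)|^2<\infty$;
\item $\sup_{\theta\in U}|\nabla^2\lan(\theta)-D(\theta)|\topr0$ as $n\to\infty$;
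\item as $m\to\infty$, the following tend to zero in probability:
\[
\sup_{x\in\mX}|Z_m(x,\tht)-1|,\qquad
\sup_{x\in\mX}|\nabla Z_m(x,\tht)|,\qquad
\sup_{x\in\mX,\,\theta\in U}|\nabla^2Z_m(x,\theta)|.
\]
\end{enumerate}
Then, as $n,m\to\infty$ at arbitrary rates,
\begin{equation}\label{linear}
D(\thnm-\tht)=\frac1m\sum_{k=1}^m\bar\Psi(Y^k)-\nabla\lan(\tht)+\op(\tau).
\end{equation}
If $V$ and $W$ are nonsingular, then, again at arbitrary rates,
\begin{equation}\label{normal}
\left(\frac Vn+\frac Wm\right)^{-1/2}D(\thnm-\tht)\tod\mN(0,I).
\end{equation}
More generally, \eqref{normal} holds whenever $n,m\to\infty$ with $\tau|\Sigma^{-1/2}|$ bounded.
\end{thm}

Assumptions 1--7 are exactly those of \cite[Theorem 3.2]{MNR2018}, and \eqref{normal} is its conclusion. Nondegeneracy is not listed there, but it is used: the proof lets $n/(n+m)\to a\in[0,1]$ and inverts the limiting covariance matrix, a multiple of $(1-a)V+aW$. Since $\Sigma/\tau^2\to(1-a)V+aW$, the last sentence of Theorem \ref{main} covers every case in which this inverse exists. The next example, which plays no part in the proof, shows that \eqref{normal} can fail if either $V$ or $W$ is singular, even though $\Sigma$ is invertible.

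\begin{exam}
In both models below $\mX$ and $\mY$ are finite and the $Y^k$ are i.i.d.\ uniform on $\mY$. Assumptions 1, 2, 4 and 5 are immediate, 6 and 7 follow from the law of large numbers, and 3 follows from concavity of $\lanm$ in the natural parameter.

(a) Let $x,y\in\{-1,1\}$ and $f(y|x,\theta)=e^{\theta xy}$. Let $X$ be uniform and the model correct, with $t=\tanh\tht\ne0$. Then $V=-D=1-t^2$ and $\Psi(y|x)=Vxy$, so $W=0$. Write $\mu$ and $\bar X$ for the averages of the $Y^k$ and the $X_i$, and $s=\tanh\theta$. We have $Z_m(x,\theta)=1+xs\mu$ and
\[
\nabla r_n^m(\theta)=(1-s^2)\,\frac{\mu\bar X-s\mu^2}{1-s^2\mu^2}.
\]
For $n=m^2$ this gives $\sqrt n\,\nabla r_n^m(\thnm)=-tVm\mu^2+\op(1)$. By the equation $\nabla\lan(\thnm)=\nabla r_n^m(\thnm)$ and \eqref{data} below, the left side of \eqref{normal} converges in distribution to $N_1-t\sqrt V N_2^2$, where $N_1,N_2$ are independent standard normal variables. This limit has nonzero mean.

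(b) Let there be no covariates, $y\in\{-1,0,1\}^2$, and $f(y|\theta)=e^{\lambda'y}$ with $\lambda=(\theta_1,\theta_2-\theta_1^2)$. Let the observations have a uniform first coordinate and a zero second coordinate. Then $\tht=0$, $V=\mathrm{diag}(\frac23,0)$ and $W=-D=\frac23I$. With $c(s)=\log(1+2\cosh s)$, the likelihood equation reads
\[
\frac1n\sum_{i=1}^nY_i=\big(c'(\hat\lambda_1),c'(\hat\lambda_2)\big)+\Op(m^{-1/2}).
\]
For $m=n^3$ we get $\sqrt n\,\hat\lambda_1\tod\mN(0,\frac32)$ and $\hat\lambda_2=\Op(m^{-1/2})$. The second coordinate of the left side of \eqref{normal} is $-\sqrt{2m/3}\,(\hat\lambda_2+\hat\lambda_1^2)$, which tends to $-\infty$ in probability.
\end{exam}

For missing data, define $Z_m$ and $\Psi$ by means of $p(y|x,\theta)=f(x,y|\theta)/f(x|\theta)$. Replace $\log p(Y|X,\theta)$ everywhere by $\log f(X|\theta)$, assumed twice continuously differentiable in $\theta$. Then \eqref{approxmiss} equals $\lan+r_n^m$. The theorem and its proof remain valid, with the opposite sign of the sum in \eqref{linear}.

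Reversibility and geometric ergodicity serve only to guarantee the CLT \eqref{clt}. They may therefore be replaced by uniform ergodicity \cite[Theorem 9]{Jones2004}, provided that the covariance matrices in $W$ are symmetrized. This admits, for instance, the systematic scan Gibbs sampler in the autologistic model of \cite[Example 3.4]{MNR2018}.

Let us now compare the two proofs. From \cite{MNPR2016,MNR2018} we keep the decomposition $\lanm=\lan-r_n^m$ and the conditioning on the Monte Carlo sample used in \eqref{averages}. The passage from \eqref{equation} to \eqref{linear} is the usual one for M-estimators \cite[Theorem 5.21]{vdV1998}. The savings are as follows.
\begin{itemize}
\item In \cite{MNR2018} convergence of the Hessian of $\lanm$ is taken over from \cite[Lemma A.6]{SG2007}, and the effect of the denominator $Z_m$ on the score is estimated separately. Inequality \eqref{key} replaces both steps, and $\log Z_m$ is never differentiated twice.
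\item The covariance inequality \cite[Lemma 4.1]{MNR2018} rests on the equivalence of geometric ergodicity and a spectral gap, followed by a computation with the transition operator. We make no use of these beyond quoting the same CLT as \cite{MNR2018}. In exchange, the constant in Lemma \ref{bound} is not explicit, which does not matter for the theorem.
\item One computation with characteristic functions replaces the three cases and the subsequence argument.
\end{itemize}
We claim no novelty for Lemma \ref{bound} itself. Its proof is a standard application of the uniform boundedness principle. For reversible chains, Roberts and Rosenthal \cite[Theorem 7]{RR2008} showed by spectral methods that the CLT for all square integrable functions is equivalent to a uniform bound on asymptotic variances. See \cite{Lin2025} for more on chains with such a CLT.

\section{Proofs}\label{sec:proofs}

Let $L^2_0$ be the Hilbert space of real functions $\phi$ on $\mY$ with $\Ex_{Y\sim h}\phi(Y)=0$ and $\|\phi\|^2=\Ex_{Y\sim h}\phi(Y)^2<\infty$. Write
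\[
S_m\phi=\frac1{\sqrt m}\sum_{k=1}^m\phi(Y^k),\qquad
\gamma_j(\phi)=\COV_h\big(\phi(Y^1),\phi(Y^{1+|j|})\big).
\]
The CLT for reversible, geometrically ergodic chains (\cite{RR1997}; see also \cite[Theorem 9]{Jones2004}) says that under Assumption 1, for each $\phi\in L_0^2$,
\begin{equation}\label{clt}
\sigma^2(\phi)=\sum_{j\in\mathbb Z}\gamma_j(\phi)\ \text{ converges}
\qquad\text{and}\qquad S_m\phi\tod\mN\big(0,\sigma^2(\phi)\big).
\end{equation}
This is the statement that \cite{MNR2018} applies to $\bar\Psi$, and its first half is what makes $W$ well defined. It concerns one function at a time. The uniformity needed for covariates comes from the next lemma, which we prove after the theorem.

\begin{lem}\label{bound}
Under Assumption 1 there is $K<\infty$ such that $\Ex(S_m\phi)^2\le K\|\phi\|^2$ for all $m\ge1$ and $\phi\in L^2_0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{main}]
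We linearize both sides of the likelihood equation $\nabla\lan(\thnm)=\nabla r_n^m(\thnm)$. Put $\Delta=\thnm-\tht$ and
\[
G(x)=\nabla Z_m(x,\tht)=\frac1m\sum_{k=1}^m\Psi(Y^k|x),\qquad
\bar G=\frac1m\sum_{k=1}^m\bar\Psi(Y^k).
\]
By Assumption 2, $\Ex_{Y\sim h}\Psi(Y|x)=\int\nabla p(y|x,\tht)\,dy=0$. Together with Assumption 5, this shows that the coordinates of $\bar\Psi$, and those of $\Psi(\cdot|x)$ for $g$-almost every $x$, belong to $L_0^2$. Applying Lemma \ref{bound} for fixed $x$ and integrating, we get $\Ex|G(X_1)|^2=O(1/m)$. Given the chain, the vectors $G(X_i)$ are i.i.d.\ with mean $\bar G$, so their average has mean squared distance from $\bar G$ at most $\Ex|G(X_1)|^2/n$. By Markov's inequality,
\begin{equation}\label{averages}
\frac1n\sum_{i=1}^n|G(X_i)|=\Op(\tau),\qquad
\frac1n\sum_{i=1}^nG(X_i)=\bar G+\op(\tau).
\end{equation}

Consider the right side of the likelihood equation. Assumption 7 and Taylor's formula for $Z_m(x,\cdot)$ on the ball $U$ give
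\[
\varepsilon:=\sup_{x\in\mX,\,\theta\in U}\big(|Z_m(x,\theta)-1|+|\nabla^2Z_m(x,\theta)|\big)\topr0 .
\]
We may thus work on the event $\{\varepsilon\le1/2,\ |\Delta|<\delta\}$, whose probability tends to one. On this event the likelihood equation holds, and for all $x\in\mX$ and $\theta\in U$
\begin{equation}\label{key}
\begin{split}
|\nabla\log Z_m(x,\theta)-G(x)|
&=\frac{\big|[\nabla Z_m(x,\theta)-G(x)]+[1-Z_m(x,\theta)]\,G(x)\big|}{Z_m(x,\theta)}\\
&\le2\varepsilon\big(|\theta-\tht|+|G(x)|\big).
\end{split}
\end{equation}
Take $\theta=\thnm$, average over $x=X_1,\ldots,X_n$ and use \eqref{averages}. The result is
\begin{equation}\label{mc}
\nabla r_n^m(\thnm)=\bar G+\op(|\Delta|+\tau).
\end{equation}

The left side is classical. The convergence in Assumption 6 holds almost surely along a subsequence, so $D(\cdot)$ is continuous on $U$, being a uniform limit of continuous functions. By Assumptions 3 and 6, $\nabla^2\lan=D+\op(1)$ uniformly on the segment joining $\tht$ and $\thnm$. Hence
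\begin{equation}\label{data}
\nabla\lan(\thnm)=\nabla\lan(\tht)+D\Delta+\op(|\Delta|).
\end{equation}

Equating \eqref{mc} and \eqref{data}, we obtain
\begin{equation}\label{equation}
D\Delta=L+\op(|\Delta|+\tau),\qquad L=\bar G-\nabla\lan(\tht).
\end{equation}
The two terms of $L$ are independent. By \eqref{clt} with the Cram\'er--Wold device, and by the i.i.d.\ CLT with Assumption 4,
\begin{equation}\label{two}
\sqrt m\,\bar G\tod\mN(0,W),\qquad \sqrt n\,\nabla\lan(\tht)\tod\mN(0,V).
\end{equation}
In particular $L=\Op(\tau)$. As $D$ is invertible, \eqref{equation} gives $(1-\op(1))|\Delta|\le\Op(\tau)$. The remainder in \eqref{equation} is therefore $\op(\tau)$, which proves \eqref{linear}.

Now let $\tau|\Sigma^{-1/2}|$ be bounded. This is automatic for nonsingular $V$ and $W$, because $\Sigma/\tau^2$ is their convex combination. By \eqref{linear}, $\Sigma^{-1/2}D\Delta=\Sigma^{-1/2}L+\op(1)$. Fix $t\in\Rl^p$ and put $u=\Sigma^{-1/2}t$. The vectors $u/\sqrt m$ and $u/\sqrt n$ are bounded, and the characteristic functions in \eqref{two} converge uniformly on bounded sets. By independence,
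\[
\Ex\,e^{\mathrm{i}t'\Sigma^{-1/2}L}
=\Ex\,e^{\mathrm{i}u'\bar G}\;\Ex\,e^{-\mathrm{i}u'\nabla\lan(\tht)}
=\exp\Big(-\frac{u'Wu}{2m}-\frac{u'Vu}{2n}\Big)+o(1)
=e^{-|t|^2/2}+o(1),
\]
and \eqref{normal} follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bound}]
Let $\mathbb P_h$ be the law of the stationary chain. Each $S_m\colon L_0^2\to L^2(\mathbb P_h)$ is a linear operator of norm at most $\sqrt m$. For fixed $\phi$, the numbers
\[
\Ex_h(S_m\phi)^2=\frac1m\sum_{r=0}^{m-1}\ \sum_{|j|\le r}\gamma_j(\phi)
\]
are bounded in $m$, as averages of partial sums of the convergent series in \eqref{clt}. The uniform boundedness principle gives $M=\sup_m\|S_m\|<\infty$. The law of the chain started from $q$ has density $q(Y^1)/h(Y^1)$ with respect to $\mathbb P_h$, so we can take $K=\|q/h\|_\infty M^2$.
\end{proof}

\end{document}
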